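\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\IL}{\mathrm{IL}}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Evaluating Treatment Rules under a Budget Constraint:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population average prescriptive effect (PAPE) measures how much an
individualized treatment rule gains over a random allocation of the
same budget. The main theorem of Imai and Li gives a bias bound and an
exact variance for an experimental estimator of this quantity. We show
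that both parts of that theorem are false as stated. In one example,
the stated variance is asymptotically a quarter of the true one. We
then prove a corrected theorem that holds in the same setting, for
every sample size and every budget. The proof is short and elementary.
It uses the exchangeability of the units, one bilinear identity, and
conditioning on an order statistic, and it needs no finite-population
variance calculation. It also gives the conditional bias exactly and
determines when the original variance formula is valid.

\medskip
\noindent{\bf Key Words:} causal inference, concomitants of order
statistics, exchangeability, repeated sampling, uplift modeling
\end{abstract}

\section{Introduction}

When a treatment is too costly to offer to everyone, a decision maker
will often rank individuals by a score and treat those at the top.
\citet{IL23} proposed to evaluate such an individualized treatment rule
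(ITR) by its population average prescriptive effect (PAPE), and to
estimate the PAPE from a randomized experiment. Their Theorem~1 states
a bias bound and an exact finite-sample variance for the estimator.
Their other results under a budget constraint build on its proof.

In this paper, we look for a simpler proof of that theorem. We cannot
prove it as stated, because it is false. The variance formula already
fails with two units, and the bias bound fails with three. The errors
persist in large samples (Section~\ref{sec:examples}).

We prove a corrected version instead (Theorem~\ref{thm:main}). It
concerns the same estimator and uses only assumptions that the original
argument also uses. The variance is exact, and the bias bound is the
same beta tail probability, taken at a corrected radius. The idea is to
condition on a sample cutoff, which makes the units on either side of
it independent. A bilinear identity then removes the covariance between
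the selected and unselected groups, so that it never has to be
computed. The whole proof is in Appendix~\ref{app:main}.

\paragraph{Relevant Literature.}
The estimand and the estimator are due to \citet{IL23}, who work in the
framework of \citet{Ney23}. We also take two ideas from them: reducing
the variance to a covariance between two units, and controlling the bias
through the beta distribution of the cutoff. We know of no proof of
their Theorem~1 other than the one they offer. Our references to their
statements follow the May 2021 arXiv version.

\citet{IL25} analyze sorted group average treatment effects in the same
way. The December 2023 preprint of that paper expresses the variance
through squared group means, as in the formula corrected here. We
recall, but have not verified, that the journal version uses
within-group moments of pairs of units instead. We therefore claim no
priority for the observation that such moments are needed.

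A second literature handles the estimated cutoff in large samples.
\citet{Yad25} prove central limit theorems for rank-based evaluation
metrics. \citet{LI26} obtain a functional limit under complete
randomization with an explicit term for the cutoff. The first-order
effect of the cutoff is thus known, and our concern is with exact
identities in finite samples.

Finally, the treatment effects sorted by score are concomitants of order
statistics \citep{Bha74,DN03}. Conditioning on an order statistic to
restore independence is a classical device, used for example by
\citet{Sti73} for trimmed means. We prove the version that we need.

\section{The Evaluation Metric}

In this section, we fix the notation and define the PAPE.

\subsection{The Setup}

Unit $i=1,\ldots,n$ has covariates $\bX_i$, a binary treatment $T_i$,
and an outcome $Y_i$. A fixed real-valued scoring rule $s$ ranks the
units, and $F$ is the distribution function of $s(\bX_i)$. The two arms
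have fixed sizes $n_1,n_0\ge 1$ with $n_1+n_0=n$.

\begin{assumption}[No Interference]\label{asm:first}
Each unit has potential outcomes $Y_i(1)$ and $Y_i(0)$, and
$Y_i=Y_i(T_i)$.
\end{assumption}

\begin{assumption}[Random Sampling]
The triples $(Y_i(1),Y_i(0),\bX_i)$ are independent and identically
distributed.
\end{assumption}

\begin{assumption}[Complete Randomization]
The treated units form a uniformly random subset of size $n_1$,
independent of these triples.
\end{assumption}

\begin{assumption}[Regularity]\label{asm:last}
$F$ is continuous, and $\E\{Y_i(t)^2\}<\infty$ for $t=0,1$.
\end{assumption}

Assumption~\ref{asm:last} is implicit in \citet{IL23}. Their proof
treats the variables $F(s(\bX_i))$ as uniform, and their formula
involves second moments.

\subsection{The PAPE with a Budget Constraint}

Let $p\in(0,1)$ be the budget and put $q=1-p$. (For $p=0$ or $p=1$, the
PAPE and its estimator are both zero.) Write $\tau_i=Y_i(1)-Y_i(0)$ and
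$U_i=F(s(\bX_i))$, so that $U_i$ is uniform on $(0,1)$. The average
effects at, above, and below a given quantile of the score are
\[
 \mu(v)=\E(\tau_i\mid U_i=v),\qquad
 m_1(v)=\frac{1}{1-v}\int_v^1\mu(u)\ud u,\qquad
 m_0(v)=\frac1v\int_0^v\mu(u)\ud u .
\]
The ITR $f$ treats a unit when its score exceeds $c_p=F^{-1}(q)$.
Almost surely, this is the event $U_i>q$. The PAPE is
\begin{equation}\label{eq:pape}
 \tau_{fp}=\E\bigl[Y_i(\bone\{U_i>q\})-pY_i(1)-qY_i(0)\bigr]
 =q\int_q^1\mu(u)\ud u-p\int_0^q\mu(u)\ud u .
\end{equation}

\section{Estimation and Inference}

We now define the estimator, recall what was claimed about it, and state
the corrected result.

\subsection{The Estimator and the Original Statement}

Let $k_1=\lfloor np\rfloor$ and $k_0=n-k_1$. The estimated threshold
$\hat c_p$ is the $k_0$th smallest score, so that
$f_i=\bone\{s(\bX_i)>\hat c_p\}$ selects the top $k_1$ units. After
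collecting terms, the estimator of \citet{IL23} is
\[
 \hat\tau_{fp}=\frac1{n_1}\sum_{i=1}^nT_iW_i(1)
 -\frac1{n_0}\sum_{i=1}^n(1-T_i)W_i(0),
 \qquad W_i(t)=(f_i-p)Y_i(t).
\]
Its conditional bias is $b=\E(\hat\tau_{fp}-\tau_{fp}\mid\hat c_p)$.
Let $S_t^2$ be the sample variance of $W_1(t),\ldots,W_n(t)$ with
divisor $n-1$, and let $\kappa_t=\E(\tau_i\mid f_i=t)$. Writing
$B(\cdot,a,a')$ for the distribution function of the
$\mathrm{Beta}(a,a')$ law, put
\[
 \beta(\gamma)=1-B(q+\gamma,k_0,k_1+1)+B(q-\gamma,k_0,k_1+1).
\]

Theorem~1 of \citet{IL23} asserts that, for every $\epsilon>0$,
\begin{equation}\label{eq:ILbias}
 \Pr(|b|\ge\epsilon)\le\beta(\gamma_{\IL}),\qquad
 \gamma_{\IL}=\frac{\epsilon}
 {\max_{|c-c_p|\le\epsilon}\E(\tau_i\mid s(\bX_i)=c)},
\end{equation}
and that $\V(\hat\tau_{fp})$ equals
\begin{equation}\label{eq:ILvar}
 \sigma^2_{\IL}=\frac{\E(S_1^2)}{n_1}+\frac{\E(S_0^2)}{n_0}
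 +\frac{k_0k_1}{n^2(n-1)}
 \bigl\{(2p-1)\kappa_1^2-2p\kappa_1\kappa_0\bigr\}.
\end{equation}
Section~\ref{sec:examples} refutes both assertions.

\subsection{The Bias Bound and Exact Variance}

Let $U_{(1)}<\cdots<U_{(n)}$ be the order statistics, and define the
cutoffs
\[
 \xi_1=U_{(k_0)}=F(\hat c_p),\qquad \xi_0=U_{(k_0+1)}.
\]
The selected units are those above $\xi_1$, and the unselected units are
those below $\xi_0$. The quantity missing from Eqn~\eqref{eq:ILvar} is
\[
 \rho_t=\V\{m_t(\xi_t)\},
\]
which measures how much the average effect in group $t$ moves with its
cutoff. If $k_1=0$, we set $\xi_0=1$ and $\kappa_1=\rho_1=0$.

For the bias, let $\delta=np-k_1\in[0,1)$ be the rounding error in the
budget. Let $L(\gamma)$ be the length of the smallest interval that
contains $0$ and the values $\mu(v)$, $m_0(v)$, $m_1(v)$ for all
$v\in(0,1)$ with $|v-q|<\gamma$.

\begin{theorem}[Corrected Bias Bound and Exact Variance of the PAPE
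Estimator]\label{thm:main}
Let Assumptions~\ref{asm:first}--\ref{asm:last} hold. With $v=\xi_1$,
almost surely,
\begin{equation}\label{eq:bias}
 b=\int_q^v\{qm_1(v)+pm_0(v)-\mu(u)\}\ud u
 +\frac{p(1-\delta)m_0(v)-\{q\delta m_1(v)+p\mu(v)\}}{n}.
\end{equation}
For all $\epsilon,\gamma>0$ such that $(\gamma+1/n)L(\gamma)\le\epsilon$,
\begin{equation}\label{eq:tail}
 \Pr(|b|\ge\epsilon)\le\beta(\gamma).
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
 \V(\hat\tau_{fp})=\frac{\E(S_1^2)}{n_1}+\frac{\E(S_0^2)}{n_0}
 +qC_1+pC_0,
\end{equation}
where, for $t=0,1$,
\[
 C_t=\frac{k_t(k_t-1)}{n(n-1)}\,\rho_t
 -\frac{k_0k_1}{n^2(n-1)}\,\kappa_t^2 .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The theorem does not require
$\mu$ to be continuous or globally bounded. If $0\le\mu\le M$ and
$\epsilon>M/n>0$, we may take $\gamma=\epsilon/M-1/n$. This is the
radius in Eqn~\eqref{eq:ILbias}, with the local maximum replaced by $M$
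and a shift of $1/n$.

\subsection{Comparison with the Original Result}

\citet[Appendices A.1.2 and A.2]{IL23} first compute the randomization
variance given the sample, which contains an unobservable covariance of
the potential outcomes. They cancel that covariance using the law of
total variance and a lemma of \citet{NB00}. They then evaluate one
covariance within the selected group and another that involves both
groups. We apply the variance formula for an exchangeable mean, which is
the fact behind that lemma, directly to each arm. As a result, the
randomization variance and the unobservable covariance never appear. The
bilinear identity then leaves a single within-group calculation.

The original argument goes wrong in two places. For the variance, it
replaces $\E(\tau_i\tau_j\mid f_i=t,f_j=t')$ by $\kappa_t\kappa_{t'}$.
But units are dependent given their groups, and for $t=t'$ the correct
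value is $\kappa_t^2+\rho_t$. For the bias, it averages over the units
as though they were independent of $\hat c_p$. This keeps only the term
$-\int_q^v\mu(u)\ud u$ of Eqn~\eqref{eq:bias}, which is the change in
average outcome from applying $\hat c_p$ in place of $c_p$ to \emph{new}
units.

The next result measures the error in the original variance formula. It
is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Error of the Original Variance Formula]
\label{prop:error}
Let Assumptions~\ref{asm:first}--\ref{asm:last} hold. Then
$\V(\hat\tau_{fp})=\sigma^2_{\IL}+R$, where
\begin{equation}\label{eq:R}
 R=\frac{qk_1(k_1-1)\rho_1+pk_0(k_0-1)\rho_0}{n(n-1)}
 -\frac{pk_0k_1}{n^2(n-1)}(\kappa_1-\kappa_0)^2 .
\end{equation}
Suppose also that $\mu$ is bounded and is continuous at $q$. Put
$x=m_1(q)-\mu(q)$ and $y=\mu(q)-m_0(q)$. As $n\to\infty$ with $p$ fixed,
\begin{equation}\label{eq:Rlimit}
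 nR\longrightarrow pq\,x\{(1-2p)x-2py\}.
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:error}. Thus Eqn~\eqref{eq:ILvar} is
correct exactly when $R=0$, as happens when $\mu$ is constant. In
general, $R$ is of order $1/n$, like the variance itself. The limit is
at most zero if $\mu$ is nondecreasing and $p\ge1/2$, so the original
formula is then conservative to first order. In other cases the limit
can be positive.

\section{Counterexamples}\label{sec:examples}

In all three examples, $X_i$ is uniform on $[0,1]$, $s(X_i)=X_i$, and
$p=1/2$. The score is one-to-one, the outcomes are bounded, $\mu$ is
continuous, and the average treatment effect is positive. Hence every
condition of \citet{IL23} holds. The first two examples are computed
directly, without Theorem~\ref{thm:main}.

\subsection{The Variance with Two Units}

Take $n_1=n_0=1$, $Y_i(1)=X_i$, and $Y_i(0)=0$. By symmetry we may
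suppose that unit 1 is treated, so that
$\hat\tau_{fp}=(\bone\{X_1>X_2\}-1/2)X_1$. Its mean is $1/3-1/4=1/12$
and its second moment is $\E(X_1^2)/4=1/12$. On the other hand,
$S_1^2=(X_1+X_2)^2/8$ has mean $7/48$, while $S_0^2=0$, $\kappa_1=2/3$,
and $\kappa_0=1/3$. Therefore
\[
 \V(\hat\tau_{fp})=\frac1{12}-\frac1{144}=\frac{11}{144},
 \qquad
 \sigma^2_{\IL}=\frac7{48}-\frac1{18}=\frac{13}{144}.
\]
Eqn~\eqref{eq:var} gives the correct value, $7/48-5/72=11/144$.

\subsection{The Bias with Three Units}

Take $n=3$, $Y_i(1)=1$, and $Y_i(0)=0$. One unit is selected, so the
estimator has mean $1/3-1/2$ given the sample. Since $\tau_{fp}=0$, we
have $b=-1/6$ almost surely. At $\epsilon=1/6$, Eqn~\eqref{eq:ILbias}
reads $1\le\beta(1/6)=14/27$. If $B$ is instead read as the unnormalized
incomplete beta integral, the right side is $149/162$, and the
inequality still fails.

\subsection{Both Errors in Large Samples}

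Take $n$ even, $n_1=n_0$, and $Y_i(1)=-Y_i(0)=|X_i-1/2|$. Then
$\mu(u)=|2u-1|$, and the budget involves no rounding.

For $0<\epsilon<1/8$ we have $\gamma_{\IL}=1/2$, so
Eqn~\eqref{eq:ILbias} claims that $\Pr(|b|\ge\epsilon)=0$. However, as
$v\downarrow0$ we have $m_1(v)\to1/2$, $m_0(v)\to1$, and $\mu(v)\to1$,
so Eqn~\eqref{eq:bias} tends to $-1/8$. Because $\xi_1$ has a positive
density on $(0,1)$, the claim fails for every even $n$.

For the variance, the reflection $X_i\mapsto1-X_i$ shows that $W_i(t)$
has mean zero, and its second moment is $1/48$. Since $W_i(0)=-W_i(1)$,
Appendix~\ref{app:main} gives $\E(S_t^2)=1/48-(qC_1+pC_0)/4$. As
$n\to\infty$, both cutoffs converge to $1/2$, so $\kappa_t\to1/2$,
$\rho_t\to0$, and $\E(S_t^2)\to1/48$. Proposition~\ref{prop:error} with
$x=1/2$ and $y=-1/2$ gives $nR\to1/16$. Hence
\[
 n\sigma^2_{\IL}\longrightarrow\frac4{48}-\frac1{16}=\frac1{48},
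 \qquad
 n\V(\hat\tau_{fp})\longrightarrow\frac1{48}+\frac1{16}=\frac1{12}.
\]
In the limit, the original formula gives half of the true standard
error.

\section{Concluding Remarks}

The bias and variance of the PAPE estimator can be found exactly without
a model for the outcomes, as \citet{IL23} intended, once the dependence
created by the sample cutoff is included. We have treated only their
Theorem~1. Their results on the area under the prescriptive effect
curve, on differences between rules, and on cross-validation under a
budget reuse the same covariance calculation and should be re-examined.
We have also not studied the estimation of $\rho_t$. For large-sample
inference that accounts for the cutoff, see \citet{Yad25} and
\citet{LI26}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Supplementary Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

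\paragraph{Two observations.}
First, relabeling the units permutes the pairs $(W_i(1),W_i(0))$ and
leaves $\xi_1$ unchanged. These pairs are therefore exchangeable, even
given $\xi_1$. Hence $(\hat\tau_{fp},\xi_1)$ has the same law under
every treatment assignment, and we may regard the assignment as fixed.
Write $D_i=W_i(1)-W_i(0)=(f_i-p)\tau_i$.

Second, fix $j$ and label each unit as lying above, at, or below
$U_{(j)}$. By symmetry, the labeling is uniformly random and independent
of $U_{(j)}$. Condition on the labeling and on $U_{(j)}=v$. The joint
density of the $U_i$ is constant, and the condition confines the other
$n-1$ coordinates to a product of intervals. They are thus independent,
each uniform on $(v,1)$ or on $(0,v)$. Since the pairs $(U_i,\tau_i)$
are i.i.d., under this conditioning
\begin{equation}\label{eq:cond}
 \text{the $\tau_i$ are independent, with means $m_1(v)$, $\mu(v)$,
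 $m_0(v)$ above, at, and below $v$.}
\end{equation}

\paragraph{The variance.}
Let $a_{tt'}=\Cov(W_1(t),W_2(t'))$. By exchangeability, $a_{10}=a_{01}$
and
\[
 \E(S_t^2)=\tfrac12\E\bigl[\{W_1(t)-W_2(t)\}^2\bigr]
 =\V(W_1(t))-a_{tt}.
\]
So the mean of arm $t$ has variance $\E(S_t^2)/n_t+a_{tt}$. The arms are
disjoint, so their means have covariance $a_{10}$. As
$a_{11}+a_{00}-2a_{10}=\Cov(D_1,D_2)$, we obtain
\[
 \V(\hat\tau_{fp})=\frac{\E(S_1^2)}{n_1}+\frac{\E(S_0^2)}{n_0}
 +\Cov(D_1,D_2).
\]
Put $G_{it}=\bone\{f_i=t\}\tau_i$, so that $D_i=qG_{i1}-pG_{i0}$ and
$\tau_i=G_{i1}+G_{i0}$. Bilinearity and $p+q=1$ give
\[
 \Cov(D_1,D_2)+pq\Cov(\tau_1,\tau_2)
 =q\Cov(G_{11},G_{21})+p\Cov(G_{10},G_{20}),
\]
because the cross terms cancel. Here $\Cov(\tau_1,\tau_2)=0$, so it
remains to show that $\Cov(G_{1t},G_{2t})=C_t$. If $k_1=0$, both sides
are zero. Otherwise, Eqn~\eqref{eq:cond} at the cutoff $\xi_t$ gives
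\[
 \E(G_{1t})=\frac{k_t}{n}\,\E\{m_t(\xi_t)\},\qquad
 \E(G_{1t}G_{2t})=\frac{k_t(k_t-1)}{n(n-1)}\,\E\{m_t(\xi_t)^2\}.
\]
The first equality says that $\E\{m_t(\xi_t)\}=\kappa_t$. Therefore
\[
 \Cov(G_{1t},G_{2t})
 =\frac{k_t(k_t-1)}{n(n-1)}(\rho_t+\kappa_t^2)
 -\frac{k_t^2}{n^2}\kappa_t^2=C_t,
\]
which proves Eqn~\eqref{eq:var}.

\paragraph{The bias.}
Almost surely $\hat c_p=F^{-1}(\xi_1)$, so conditioning on $\hat c_p$ is
the same as conditioning on $\xi_1$. Given $\xi_1=v$, exchangeability
shows that $\hat\tau_{fp}$ has the same mean as $\sum_iD_i/n$. There are
$k_1$ units above $v$, one unselected unit at $v$, and $k_0-1$ units
below it. By Eqn~\eqref{eq:cond},
\[
 \E(\hat\tau_{fp}\mid\xi_1=v)
 =\frac{qk_1m_1(v)-p\mu(v)-p(k_0-1)m_0(v)}{n}.
\]
Splitting the integrals in Eqn~\eqref{eq:pape} at $v$ gives
\[
 \tau_{fp}=q(1-v)m_1(v)-pv\,m_0(v)+\int_q^v\mu(u)\ud u .
\]
Subtracting, with $k_1=np-\delta$ and $k_0=nq+\delta$, yields
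Eqn~\eqref{eq:bias}.

Now suppose that $|v-q|<\gamma$, and let $I$ be the interval that
defines $L(\gamma)$. Since $0\in I$, every combination of points of $I$
with nonnegative weights of total at most one lies in $I$. The integrand
and the numerator in Eqn~\eqref{eq:bias} are thus each a difference of
two points of $I$, and
\[
 |b|\le\bigl(|v-q|+1/n\bigr)L(\gamma)<\epsilon .
\]
Hence $\Pr(|b|\ge\epsilon)\le\Pr(|\xi_1-q|\ge\gamma)$. The right side
equals $\beta(\gamma)$, because the $k_0$th smallest of $n$ independent
uniform variables has the $\mathrm{Beta}(k_0,k_1+1)$ law. This proves
Eqn~\eqref{eq:tail}. \qed

\subsection{Proof of Proposition~\ref{prop:error}}\label{app:error}

Eqn~\eqref{eq:R} follows by subtracting Eqn~\eqref{eq:ILvar} from
Eqn~\eqref{eq:var} and using
\[
 (2p-1)\kappa_1^2-2p\kappa_1\kappa_0
 =p(\kappa_1-\kappa_0)^2-q\kappa_1^2-p\kappa_0^2 .
\]

Under the additional conditions, $m_1$ and $m_0$ are bounded and are
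differentiable at $q$, with $m_1'(q)=x/p$ and $m_0'(q)=y/q$. Thus
\[
 m_t(v)=m_t(q)+(v-q)\{m_t'(q)+h_t(v)\},
\]
where $h_t$ is bounded and tends to zero as $v\to q$. The moments of the
beta law give $n\V(\xi_t)\to pq$ and $\E\{(\xi_t-q)^4\}=O(n^{-2})$. By
the Cauchy--Schwarz inequality and bounded convergence,
$n\E\{(\xi_t-q)^2h_t(\xi_t)^2\}\to0$. It follows that
$\kappa_t\to m_t(q)$ and $n\rho_t\to pq\,m_t'(q)^2$. Substituting these
limits in Eqn~\eqref{eq:R} gives
\[
 nR\longrightarrow pq\{qx^2+py^2-p(x+y)^2\},
\]
which is Eqn~\eqref{eq:Rlimit}. \qed

\end{document}
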